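# A SHORT PROOF OF THE SEQUENTIAL CHARACTERIZATION OF SOLUTIONS IN CONVEX COMPOSITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ, Grad and Wanka characterized the solutions of a convex composed problem with geometric and cone constraints by sequences of subgradients, without a constraint qualification. We give a short direct proof of their theorem under its original hypotheses: a reflexive Banach space of variables, Banach image spaces, convexity, monotonicity and closedness assumptions on the data, and feasibility. Weak compactness provides a thin box on which the perturbation function stays almost above the optimal value. Ekeland's principle, applied in the norm whose unit ball is this box, then gives the multipliers with all the required estimates. No conjugate function, $\varepsilon$-subdifferential or penalized problem is used.

*2020 Mathematics Subject Classification.* Primary: 90C25, 90C46; Secondary: 49J52, 90C29.

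*Key words and phrases.* Convex composed optimization, sequential optimality conditions, Ekeland's variational principle, perturbation function.

## 1. Introduction.

A solution of a convex optimization problem need not have a Lagrange multiplier. Sequential optimality conditions replace the missing multiplier by a sequence of multipliers attached to nearby points. They belong to the qualification-free subdifferential calculus developed, among others, by Penot [11], Thibault [12] and Jules and Lassonde [9], and they were given a general perturbational form by Boţ, Csetnek and Wanka [2, 3].

This note concerns the problem

$$(P_s)\qquad \inf_{\substack{x\in M\\ G(x)\in -C}} s(F(x)),$$

where $M$ is a closed convex subset of a reflexive Banach space and $F$, $G$ take values in ordered Banach spaces. The function $s$ is convex, lower semicontinuous and increasing, while $F$ and $G$ are cone-convex and satisfy the closedness conditions listed in section 3. Boţ, Grad and Wanka characterized the solutions of a feasible problem of this form in [4, Theorem 3.3], and all their subsequent scalar and vector optimality conditions are derived from that result.

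The proof in [4] shows, by computing a biconjugate, that a perturbation function $\Phi$ is convex and lower semicontinuous. It then quotes the perturbation theorem of [2], which itself rests on an $\varepsilon$-subdifferential optimality condition and a version of the Brøndsted–Rockafellar theorem. Finally it describes $\partial\Phi$ by means of $\Phi^*$ and refines the resulting limits by a separate argument. The other standard way to conditions of this type is penalization (see [1, Chapter 3], and [7] for a short finite-dimensional instance). There one has to show that approximate minimizers of a family of penalized problems converge, and to control the subgradients of the penalty terms along them.

We keep the perturbation function of [4], up to a sign, and avoid both constructions. The main obstacle is that the multipliers may be unbounded, although their pairings with the perturbations must tend to zero. We measure the perturbations in a norm that magnifies them. A single bound on the dual norm of a subgradient then controls both the stationarity error and these pairings. The subdifferential inclusions, complementarity and the remaining limits are read off from one identity.

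The individual tools are known. The compactness step is a weak-topology version of the fact that the infimum over a compact set equals the *uniform infimum*; see Lassonde [10, Section 4] and the references there. Passing from almost minimality on a ball to a small subgradient is a standard use of Ekeland's principle [6], in the tradition of Brøndsted and Rockafellar [5]; compare [10, Section 6, (P1)]. Our contribution is to link these two steps through the choice of norm, and to finish by the identity just mentioned. The theorem itself is due to the authors of [4].

Section 2 fixes the notation and states the classical facts we use. Section 3 contains the proof, some comments on its ingredients and the specialization to continuous data. Section 4 recovers an application to vector optimization.

## 2. Preliminaries.

All spaces are real. For a Banach space $X$ we write $X^*$ for its dual and $\langle x^*,x\rangle$ for the duality pairing. The *indicator function* $\delta_M$ of a set $M\subseteq X$ equals $0$ on $M$ and $+\infty$ elsewhere. A function $f:X\to\overline{\mathbb R}$ is *proper* if it never takes the value $-\infty$ and $\operatorname{dom}(f)=\{x:f(x)<+\infty\}$ is nonempty. Its *subdifferential* is

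$$\partial f(x)=\{x^*\in X^*: f(x')\ge f(x)+\langle x^*,x'-x\rangle\ \ \forall x'\in X\}$$

when $f(x)\in\mathbb R$, and is empty otherwise. We put $N_M=\partial\delta_M$.

Let $K$ be a nonempty closed convex cone in a Banach space $Y$, with *dual cone* $K^+=\{\lambda\in Y^*:\langle\lambda,k\rangle\ge0\ \forall k\in K\}$. We write $y\le_K y'$ if $y'-y\in K$. A function $s:Y\to\overline{\mathbb R}$ is *$K$-increasing* if $y\le_K y'$ implies $s(y)\le s(y')$. As in [4], $Y^\bullet=Y\cup\{\infty_Y\}$ is obtained by adjoining a greatest element, with $\infty_Y+y=\infty_Y$ for $y\in Y$ and $\langle\lambda,\infty_Y\rangle=+\infty$ for every $\lambda\in K^+$.

For $F:X\to Y^\bullet$ and $\lambda\in K^+$ put

$$\operatorname{dom}(F)=F^{-1}(Y),\qquad \operatorname{epi}_K(F)=\{(x,y)\in X\times Y:F(x)\le_K y\},\qquad (\lambda F)(x)=\langle\lambda,F(x)\rangle .$$

The function $F$ is *proper* if its domain is nonempty, *$K$-convex* if $\operatorname{epi}_K(F)$ is convex, and *$K$-epi closed* if this set is closed. It is *star $K$-lower semicontinuous* if $(\lambda F)$ is lower semicontinuous for every $\lambda\in K^+$. If $F$ is $K$-convex, each such $(\lambda F)$ is convex.

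We use the following textbook facts (see, for instance, [13]).

**(A)** A closed convex subset of a Banach space is weakly closed. A proper, convex and lower semicontinuous function on a Banach space is the supremum of its continuous affine minorants.

**(B)** A bounded sequence in a reflexive Banach space has a weakly convergent subsequence. A weak\* convergent sequence in the dual of a Banach space is bounded.

**(C)** (Ekeland [6]) Let $(B,d)$ be a complete metric space, let $f:B\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and bounded below, and let $f(e)<+\infty$ and $\eta>0$. Then some $p\in B$ satisfies $f(p)+\eta\, d(p,e)\le f(e)$ and minimizes $f+\eta\, d(\cdot,p)$ on $B$.

**(D)** (Moreau–Rockafellar) If $f$ is proper and convex and $g$ is finite, convex and continuous, then $\partial(f+g)=\partial f+\partial g$. In particular, if $p\in\operatorname{dom}(f)$ is a local, hence global, minimizer of $f+\eta\|\cdot-p\|$, where $\eta>0$, then $\partial f(p)$ contains an element of dual norm at most $\eta$.

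## 3. Sequential Optimality Conditions for the Composed Problem.

We work under the hypotheses of [4, Section 3]:

- $X$ is a reflexive Banach space and $M\subseteq X$ is nonempty, closed and convex;
- $Y$ and $Z$ are Banach spaces, ordered by nonempty closed convex cones $K$ and $C$;
- $F:X\to Y^\bullet$ is proper, $K$-convex and star $K$-lower semicontinuous;
- $G:X\to Z^\bullet$ is proper, $C$-convex and $C$-epi closed;
- $s:Y\to\overline{\mathbb R}$ is proper, convex, lower semicontinuous and $K$-increasing, and $s(\infty_Y)=+\infty$.

We also assume the feasibility condition

$$(FC)\qquad F\big(M\cap\operatorname{dom}(F)\cap G^{-1}(-C)\big)\cap\operatorname{dom}(s)\neq\emptyset .$$

Put $D=M\cap\operatorname{dom}(F)\cap\operatorname{dom}(G)$ and define $\Phi:X\times Y\times Z\to\mathbb R\cup\{+\infty\}$ by

$$\Phi(x,u,v)=\begin{cases}s(F(x)+u),&\text{if }x\in D\text{ and }G(x)+v\in-C,\\ +\infty,&\text{otherwise.}\end{cases}$$

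Thus $(P_s)$ is the problem of minimizing $\Phi(\cdot,0,0)$.

**Lemma 3.1.** *The function $\Phi$ is convex and lower semicontinuous.*

*Proof.* Let $\langle\lambda,\cdot\rangle+r$ be a continuous affine minorant of $s$. For $y\in\operatorname{dom}(s)$, $k\in K$ and $t>0$ we have $s(y)\ge s(y-tk)\ge\langle\lambda,y\rangle-t\langle\lambda,k\rangle+r$. Letting $t\to+\infty$ gives $\lambda\in K^+$. By (A), the function $(x,u)\mapsto s(F(x)+u)$ is therefore the supremum of the convex and lower semicontinuous functions $(\lambda F)(x)+\langle\lambda,u\rangle+r$ associated with these minorants. To obtain $\Phi$, add the indicator function of the closed convex set $\{(x,u,v):x\in M,\ (x,-v)\in\operatorname{epi}_C(G)\}$. $\square$

**Theorem 3.2** ([4, Theorem 3.3]). *An element $a\in M\cap G^{-1}(-C)\cap\operatorname{dom}(F)$ solves $(P_s)$ if and only if there are sequences*

$$(x_n,y_n,z_n)\in(M\cap\operatorname{dom}(F))\times\operatorname{dom}(s)\times(-C),\qquad (x_n^*,y_n^*,z_n^*)\in X^*\times K^+\times C^+$$

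*such that*

$$x_n^*\in\partial\big((y_n^*F)+(z_n^*G)+\delta_M\big)(x_n),\quad y_n^*\in\partial s(y_n),\quad\langle z_n^*,z_n\rangle=0\quad\forall n\in\mathbb N,\tag{1}$$

$$x_n^*\to0,\quad x_n\to a,\quad y_n-F(x_n)\to0,\quad z_n-G(x_n)\to0,\quad s(y_n)-s(F(a))\to0,\tag{2}$$

$$\begin{cases}b_n:=\langle y_n^*,y_n-F(a)\rangle-\langle z_n^*,G(a)\rangle\to0,\\ c_n:=\langle y_n^*,F(x_n)-F(a)\rangle+\langle z_n^*,G(x_n)-G(a)\rangle\to0.\end{cases}\tag{3}$$

*The limits in $X$, $Y$ and $Z$ are norm limits. The equivalence holds whether $x_n^*\to0$ is understood in the norm or in the weak\* topology.*

*Proof.* We prove sufficiency with weak\* convergence and necessity with norm convergence.

**Sufficiency.** Put $L_n=(y_n^*F)+(z_n^*G)+\delta_M$, so that $c_n-b_n=L_n(x_n)-\langle y_n^*,y_n\rangle$. Let $x\in\operatorname{dom}(F)$ be feasible. By (1) and $\langle z_n^*,G(x)\rangle\le0$,

$$s(F(x))-s(y_n)\ge\langle y_n^*,F(x)-y_n\rangle\ge L_n(x)-\langle y_n^*,y_n\rangle\ge\langle x_n^*,x-x_n\rangle+c_n-b_n .$$

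The right-hand side tends to $0$ by (2), (3) and (B). Hence $s(F(x))\ge s(F(a))$.

**Necessity.** Let $a$ solve $(P_s)$ and put $e=(a,0,0)$. The value $m=\Phi(e)=s(F(a))$ is finite by $(FC)$, and $\Phi(\cdot,0,0)\ge m$. Fix $n\ge1$ and put $\varepsilon=1/n$.

*Step 1: a thin box.* There is $\rho\in(0,\varepsilon]$ such that

$$\Phi>m-\varepsilon^2\quad\text{on}\quad B=\{(x,u,v):\|x-a\|\le\varepsilon,\ \|u\|\le\rho,\ \|v\|\le\rho\}.\tag{4}$$

Otherwise the set $\{\Phi\le m-\varepsilon^2\}$ contains points $(\xi_k,u_k,v_k)$ with $\|\xi_k-a\|\le\varepsilon$, $u_k\to0$ and $v_k\to0$. By (B), a subsequence converges weakly to a point $(\xi,0,0)$. The set is weakly closed by Lemma 3.1 and (A), so $\Phi(\xi,0,0)<m$, a contradiction.

*Step 2: Ekeland's principle in the norm of the box.* Give $X\times Y\times Z$ the equivalent norm

$$|(x,u,v)|=\max\{\|x\|/\varepsilon,\ \|u\|/\rho,\ \|v\|/\rho\},$$

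for which $B$ is the closed ball of radius $1$ about $e$. By (C), some $p_n=(x_n,u_n,v_n)\in B$ minimizes $\Phi+\varepsilon^2|\cdot-p_n|$ on $B$ and satisfies

$$\Phi(p_n)+\varepsilon^2|p_n-e|\le m .$$

Together with (4), this forces $|p_n-e|<1$, so $p_n$ is an interior point of $B$. By (D), there is $p_n^*=(x_n^*,y_n^*,z_n^*)\in\partial\Phi(p_n)$ of dual norm at most $\varepsilon^2$. Consequently

$$\|x_n^*\|\le\varepsilon,\qquad|\langle p_n^*,e-p_n\rangle|\le\varepsilon^2,\qquad 0\le m-\Phi(p_n)\le\varepsilon^2.\tag{5}$$

As $\Phi(p_n)$ is finite, we have $x_n\in D$, $y_n:=F(x_n)+u_n\in\operatorname{dom}(s)$, $z_n:=G(x_n)+v_n\in-C$ and $\Phi(p_n)=s(y_n)$. Now (2) follows from $p_n\in B$ and (5).

*Step 3: splitting the subgradient inequality.* For $(x,y,z)\in D\times\operatorname{dom}(s)\times(-C)$, the point $p=(x,\,y-F(x),\,z-G(x))$ satisfies $\Phi(p)=s(y)$. Expanding the pairing gives

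$$0\le\Phi(p)-\Phi(p_n)-\langle p_n^*,p-p_n\rangle=\alpha_n(x)+\beta_n(y)+\gamma_n(z),\tag{6}$$

where

$$\begin{aligned}\alpha_n(x)&=\langle y_n^*,F(x)-F(x_n)\rangle+\langle z_n^*,G(x)-G(x_n)\rangle-\langle x_n^*,x-x_n\rangle,\\ \beta_n(y)&=s(y)-s(y_n)-\langle y_n^*,y-y_n\rangle,\\ \gamma_n(z)&=\langle z_n^*,z_n-z\rangle .\end{aligned}$$

These functions vanish at $x_n$, $y_n$ and $z_n$, respectively. Varying one variable at a time in (6), we see that each of them is nonnegative.

- The inequality $\beta_n\ge0$ says that $y_n^*\in\partial s(y_n)$. For $k\in K$, monotonicity of $s$ gives $0\le\beta_n(y_n-k)\le\langle y_n^*,k\rangle$, so $y_n^*\in K^+$.
- The inequality $\gamma_n\ge0$ at $z=0$ and $z=2z_n$ gives $\langle z_n^*,z_n\rangle=0$. For general $z\in-C$ it then gives $z_n^*\in C^+$.
- The inequality $\alpha_n\ge0$ is the first inclusion in (1), since $(y_n^*F)+(z_n^*G)+\delta_M$ has domain $D$.

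This proves (1). Finally, take $(x,y,z)=(a,F(a),G(a))$, so that $p=e$. By (5) and (6), the nonnegative numbers $\alpha_n(a)$, $\beta_n(F(a))$ and $\gamma_n(G(a))$ have sum at most $2/n^2$. Therefore

$$b_n=\beta_n(F(a))+\gamma_n(G(a))+s(y_n)-m\to0,\qquad c_n=\langle x_n^*,x_n-a\rangle-\alpha_n(a)\to0,$$

which is (3). $\square$

**Remark 1.** Steps 1 and 2 use only that $\Phi$ is proper, convex and lower semicontinuous, and they also yield $|\langle y_n^*,u_n\rangle+\langle z_n^*,v_n\rangle|\le1/n^2$. They thus prove the necessity part of the perturbation theorem of [2], which is quoted without proof as Theorem 3.1 in [4].

**Remark 2.** A tool of the strength used in Step 2 is to be expected. For $X=Z=\{0\}$, $K=\{0\}$ and $F(0)$ an arbitrary point of $\operatorname{dom}(s)$, Theorem 3.2 implies that the points of subdifferentiability of $s$ are dense in $\operatorname{dom}(s)$. This is the density theorem of Brøndsted and Rockafellar [5].

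Reflexivity enters the proof only in Step 1. The next example shows that, without it, the version of the theorem with $\|x_n^*\|\to0$ is false.

**Example 1.** Let $X$ be any nonreflexive Banach space. By James's theorem [8], some $f\in X^*$ with $\|f\|=1$ satisfies $f(x)<\|x\|$ for all $x\ne0$. Take $M=X$, $Y=Z=\mathbb R$, $K=C=\mathbb R_+$, $s(y)=y$, $F=-f$ and $G=\|\cdot\|-f$. The only feasible point is $a=0$, which is therefore optimal. In (1) we must have $y_n^*=1$ and $z_n^*\ge0$, and $x_n^*+(1+z_n^*)f$ is a subgradient of $z_n^*\|\cdot\|$. Its norm is at most $z_n^*$, whence $\|x_n^*\|\ge1$ for every $n$.

### 3.1. The Case of Continuous Data.

In addition to the hypotheses above, let $F:X\to Y$ and $G:X\to Z$ be continuous. The subdifferential in (1) can then be decomposed.

**Corollary 1** ([4, Theorem 3.4]). *An element $a\in M\cap G^{-1}(-C)$ solves $(P_s)$ if and only if there are $(x_n,y_n,z_n)\in M\times\operatorname{dom}(s)\times(-C)$ and $(x_n^*,y_n^*,z_n^*)\in X^*\times K^+\times C^+$ satisfying (3) and*

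$$\begin{cases}x_n^*\in\partial(y_n^*F)(x_n)+\partial(z_n^*G)(x_n)+N_M(x_n),\quad y_n^*\in\partial s(y_n),\quad\langle z_n^*,z_n\rangle=0\quad\forall n\in\mathbb N,\\ x_n^*\to0,\quad x_n\to a,\quad y_n\to F(a),\quad z_n\to G(a),\quad s(y_n)-s(F(a))\to0.\end{cases}$$

*Proof.* Apply (D) twice in (1). In (2), use that $x_n\to a$ implies $F(x_n)\to F(a)$ and $G(x_n)\to G(a)$. $\square$

## 4. An Application to Vector Optimization.

Let $X,Y,Z,M,K,C,F,G$ be as in subsection 3.1, with $K$ pointed, and consider

$$(P_v)\qquad v\text{-}\!\!\min_{\substack{x\in M\\ G(x)\in-C}}F(x).$$

Put $K^{+0}=\{\lambda\in Y^*:\langle\lambda,k\rangle>0\ \forall k\in K\setminus\{0\}\}$. Following [4], a feasible point is called *$S_l$-properly efficient* if it minimizes $(\lambda F)$ over the feasible set for some $\lambda\in K^{+0}$.

**Corollary 2** ([4, Theorem 4.5]). *An element $a\in M\cap G^{-1}(-C)$ is $S_l$-properly efficient for $(P_v)$ if and only if there are $\lambda\in K^{+0}$, $(x_n,z_n)\in M\times(-C)$ and $(x_n^*,z_n^*)\in X^*\times C^+$ such that*

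$$\begin{cases}x_n^*\in\partial(\lambda F)(x_n)+\partial(z_n^*G)(x_n)+N_M(x_n),\quad\langle z_n^*,z_n\rangle=0\quad\forall n\in\mathbb N,\\ x_n^*\to0,\quad x_n\to a,\quad z_n\to G(a),\quad\langle z_n^*,G(a)\rangle\to0,\quad\langle z_n^*,G(x_n)\rangle\to0.\end{cases}$$

*Proof.* Use Corollary 1 with $s=\langle\lambda,\cdot\rangle$. Then $y_n^*=\lambda$, and the terms of (3) containing $\lambda$ tend to $0$ by continuity. Hence (3) is equivalent to the last two limits above. For the converse implication, choose $y_n=F(a)$ and $y_n^*=\lambda$. $\square$
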